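# APPROXIMATE SOLUTIONS OF GENERALIZED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Lemke's theorem says that a feasible, copositive plus linear complementarity problem is solvable. Gowda and Seidman proved that, in finite dimensions, it fails on every nonpolyhedral closed convex cone. In their counterexamples, however, feasible points meet the complementarity condition to any prescribed accuracy. We determine the closed convex cones in a finite dimensional space on which this is so for every feasible, copositive plus problem. They are the cones with *straight corners*: at each point, a tangent direction whose opposite is not tangent must be a feasible direction. Closed sums of smooth and polyhedral cones qualify, while the semidefinite cones of order at least three do not. We also show that, in finite dimension at least four, a monotone linear operator gives approximate solvability of all feasible problems on all closed convex cones exactly when it is paramonotone.

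**Key Words:** Linear complementarity problems, copositive plus, approximate solutions, tangent cones, paramonotone operators.

**Abbreviation Title:** Approximate Complementarity.

## 1 Introduction

Let $K$ be a closed convex cone in a finite dimensional real Hilbert space $H$, let $T$ be a linear operator on $H$, and let $q\in H$. The problem $GLCP(T,K,q)$ asks for an $x$ with
$$x\in K,\qquad Tx+q\in K^*,\qquad \langle Tx+q,x\rangle=0 .$$
A point satisfying the first two conditions is *feasible*. Lemke [6] showed that feasibility implies solvability when $K$ is the nonnegative orthant and $T$ is copositive plus. On general cones this is known under additional regularity or closedness assumptions; see Borwein [1], Gowda and Seidman [4], and Facchinei and Pang [3]. Without such assumptions it holds only for polyhedral cones [4, Theorem 7.1].

In the counterexamples behind this last result, the infimum of $\langle Tx+q,x\rangle$ over the feasible set is zero, and only its attainment fails. Let us call a feasible problem *almost solvable* when this infimum is zero. We ask:

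*On which cones is every feasible, copositive plus problem almost solvable?*

We have not found this question in the literature. Our main result answers it by a condition on the tangent cones of $K$. For a cone over a compact convex set in the plane, the condition says that both sides of every corner of that set begin with a line segment. Thus the cone over a disc has the property and the cone over a half-disc does not. In general, the property is equivalent to a relaxed form of Mirkil's criterion for polyhedrality [9]: every linear image of $K$ contains all points of its closure, except possibly points in the lineality space of that closure.

The closest earlier work concerns duality gaps in conic linear programs, which correspond to special skew-adjoint operators. Shapiro and Nemirovski [14] and Zălinescu [16] gave partial results on the cones that admit no finite gap. Tunçel and Wolkowicz [15] and Pataki [11] studied how gaps arise. Our property is strictly stronger than the absence of such gaps (Remark 6).

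Our proof alternates two reductions, one to a face and one to a tangent cone. They are versions of facial reduction (Borwein and Wolkowicz [2]) and of its dual form (Luo, Sturm and Zhang [8]). The difficulties are to keep the operator copositive plus and to recover exactly feasible points after each reduction. Tangent directions that are not feasible directions also play a central part in Pataki's study of linear images [10].

Sec. 3 contains the geometric lemmas, and Sec. 4 the approximate existence theorem. The characterization of cones is in Sec. 5, followed by examples in Sec. 6. In Sec. 7 we fix a monotone operator and let the cone vary. We close with some open problems.

## 2 Preliminaries

Except in Example 5, $\dim H<\infty$. All cones are convex and contain $0$. For a cone $A$, not necessarily closed, the *polar* is
$$A^*=\{y:\langle y,a\rangle\ge0\text{ for all }a\in A\}.$$
We write $\operatorname{cl}A$ for the closure and $\operatorname{ri}A$ for the relative interior, and we put
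$$\operatorname{lin}A:=\operatorname{cl}A\cap(-\operatorname{cl}A)=(A^*)^\perp .$$
We use the following facts from Rockafellar [12, Secs. 6, 9, 11, 16].

**(F1)** We have $\operatorname{ri}(\operatorname{cl}A)=\operatorname{ri}A$ and $\operatorname{ri}A+\operatorname{cl}A\subset\operatorname{ri}A$. Linear maps commute with $\operatorname{ri}$. A point $z\in\operatorname{cl}A$ lies outside $\operatorname{ri}A$ if and only if $\langle h,z\rangle=0$ for some $h\in A^*\setminus A^\perp$.

**(F2)** A sum $C_1+\dots+C_m$ of closed cones is closed if the relations $z_i\in C_i$, $\sum z_i=0$ force $z_i\in\operatorname{lin}C_i$ for all $i$. For a closed cone $C$ and a subspace $V$, we have $(C\cap V)^*=\operatorname{cl}(C^*+V^\perp)$.

We call $A$ *almost closed* if $\operatorname{cl}A=A\cup\operatorname{lin}A$. A cone lying between an almost closed cone and its closure is almost closed. By (F1), so is any cone whose closure is a half-space or all of $H$.

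For a closed cone $K$ and $d\in K$, the set $K+\mathbb Rd$ is the cone of feasible directions at $d$. Its closure
$$K[d]:=\operatorname{cl}(K+\mathbb Rd)$$
is the *tangent cone*, and $K[d]^*=K^*\cap\{d\}^\perp$. We say that $K$ is *straight at* $d$ if $K+\mathbb Rd$ is almost closed. We say that $K$ has *straight corners* if it is straight at each of its points.

A pointed closed cone with nonempty interior is *smooth* if its tangent cone at each nonzero boundary point is a half-space. An example is the *Lorentz cone*
$$L=\{(a,u,b)\in\mathbb R\times\mathbb R^m\times\mathbb R:\ a,b\ge0,\ 2ab\ge\|u\|^2\}\qquad(m\ge1),$$
which satisfies $L^*=L$.

Given $T$ and $q$, we write
$$S=T+T^*,\qquad \varphi(x)=\langle Tx+q,x\rangle .$$
The operator $T$ is *copositive plus* on a cone $C$ if $\langle Tk,k\rangle\ge0$ for all $k\in C$, and $Sk=0$ whenever equality holds. If equality implies only that $Sk\in C^\perp$, we call $T$ *relatively copositive plus* on $C$. This weaker form appears in [4, Remark 16]. The operator is *monotone* if $\langle Tx,x\rangle\ge0$ on $H$, and it is then copositive plus on every cone. The operator $x\mapsto\langle g,x\rangle h$ is denoted by $h\otimes g$. Finally, we put
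$$D(C)=\{d\in C:\ Td\in C^*,\ \langle Td,d\rangle=0,\ \langle q,d\rangle=0\}.$$

We need two known results.

**Theorem A** ([4, Theorems 3.1 and 4.1, Remark 7]) *Let $T$ be copositive plus on a closed cone $C$, and let $GLCP(T,C,q)$ be feasible. If $C$ is polyhedral, or if $D(C)=\{0\}$, then the problem is solvable.*

**Theorem B** ([9]; see [4, Theorem 7.1]) *A closed cone is polyhedral if and only if all its linear images are closed.*

## 3 Tangent Cones and Sections

**Lemma 3.1** *Let $C$ be a closed cone, let $y\in C^*$, and suppose that $C$ is straight at every point of $C\cap\{y\}^\perp$. If $d$ is such a point, then $C[d]$ is straight at every point of $C[d]\cap\{y\}^\perp$.*

**Proof:** Let $e\in C[d]\cap\{y\}^\perp$. If $e\in\operatorname{lin}C[d]$, then $C[d]+\mathbb Re=C[d]$ is closed. Otherwise $e=k+td$ with $k\in C\cap\{y\}^\perp$. Then $C[d]+\mathbb Re=C[d]+\mathbb Rk$ lies between the cone
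$$C+\mathbb Rd+\mathbb Rk=C+\mathbb R(d+k)$$
and its closure. The displayed cone is almost closed by hypothesis. ∎

Taking $y=0$, we see that tangent cones inherit straight corners. Faces need not inherit them, so we shall carry out our induction with a local condition.

Fix $x_0,y_0\in H$ with $\langle x_0,y_0\rangle>0$. Call a closed cone $C$ *admissible* if $x_0\in C$, $y_0\in C^*$, and $C$ is straight at every point of $C\cap\{y_0\}^\perp$.

**Lemma 3.2** *Let $C$ be admissible, and let $V$ be a subspace containing $x_0$.*

*(i) If $d\in C\cap\{y_0\}^\perp$, then $C[d]$ is admissible, and $\theta x_0+C[d]\subset C+\mathbb Rd$ for all $\theta>0$.*

*(ii) The cone $C\cap V$ is admissible, and $(C\cap V)[d]=C[d]\cap V$ for all $d\in C\cap V\cap\{y_0\}^\perp$.*

*(iii) We have $\theta y_0+(C\cap V)^*\subset C^*+V^\perp$ for all $\theta>0$.*

**Proof:** (i) We have $y_0\in C[d]^*$, so admissibility follows from Lemma 3.1. The functional $y_0$ is positive on $\theta x_0+C[d]$ and vanishes on $\operatorname{lin}C[d]$. Since $C$ is straight at $d$, the inclusion follows.

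(ii) Let $d\in C\cap V\cap\{y_0\}^\perp$ and $z\in C[d]\cap V$. By (i),
$$z+\theta x_0\in(C+\mathbb Rd)\cap V=(C\cap V)+\mathbb Rd\qquad(\theta>0).$$
Letting $\theta\to0$ gives $z\in(C\cap V)[d]$. The reverse inclusion is clear. If moreover $z\notin\operatorname{lin}(C[d]\cap V)$, then $z\notin\operatorname{lin}C[d]$, so $z$ itself belongs to $(C+\mathbb Rd)\cap V$. Hence $C\cap V$ is straight at $d$, and it is therefore admissible.

(iii) We use induction on the codimension of $\operatorname{lin}C$. Let $y=\theta y_0+h$ with $h\in(C\cap V)^*$. If $y\in\operatorname{ri}\big((C\cap V)^*\big)$, then $y\in C^*+V^\perp$ by (F1) and (F2).

Otherwise, (F1) applied to $(C\cap V)^*$ gives a point $d\in C\cap V$ with $d\notin\operatorname{lin}C$ and $\langle y,d\rangle=0$. Both $y_0$ and $h$ must vanish at $d$. By (ii),
$$h\in\big((C\cap V)[d]\big)^*=(C[d]\cap V)^* .$$
The cone $C[d]$ is admissible and has a larger lineality space than $C$. The induction hypothesis yields $y\in C[d]^*+V^\perp\subset C^*+V^\perp$. ∎

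The induction in (iii) is similar to the one used by Roshchina and Tunçel [13, Theorem 3] to extend functionals from a face.

## 4 An Approximate Existence Result

Suppose that $T$ is relatively copositive plus on $C$ and that $d\in D(C)$. Then $Sd\in C^\perp$. Hence, for $x\in\operatorname{Span}C$ and $t\in\mathbb R$,
$$\langle Td,x\rangle+\langle Tx+q,d\rangle=0\quad\text{and}\quad\varphi(x+td)=\varphi(x).\tag{4.1}$$
If $x$ is feasible for $GLCP(T,C,q)$, both terms of the sum are nonnegative, and so
$$\langle Td,x\rangle=\langle Tx+q,d\rangle=0.\tag{4.2}$$

We first extend Theorem A slightly.

**Lemma 4.1** *Let $T$ be relatively copositive plus on a closed cone $C$. Suppose that every $d\in D(C)$ satisfies $d\in\operatorname{lin}C$ and $Td\in C^\perp$. If $GLCP(T,C,q)$ is feasible, then it has a solution.*

**Proof:** By hypothesis, $D(C)$ equals the subspace
$$D=\{d\in\operatorname{lin}C:\ Td\in C^\perp,\ \langle q,d\rangle=0\}.$$
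Let $P$ be the orthogonal projection onto $E=\operatorname{Span}C\cap D^\perp$, and put $C'=C\cap E$. Then $C=C'+D$.

By (4.1), both $Tx$ and $q$ are orthogonal to $D$ when $x\in\operatorname{Span}C$. Thus, for $x\in C'$ and $d\in D$, the point $x+d$ is feasible for $GLCP(T,C,q)$ if and only if $x$ is feasible for $GLCP(PT,C',Pq)$ in $E$. The values of $\varphi$ agree.

As an operator on $E$, $PT$ is copositive plus on $C'$, because $P$ annihilates $C^\perp$. Suppose that $k\in C'$ satisfies $PTk\in(C')^*$ and $\langle Tk,k\rangle=\langle q,k\rangle=0$. Since $Tk\perp D$, we have $Tk\in C^*$, and hence $k\in D\cap E=\{0\}$. Theorem A now solves the problem in $E$, and with it the original problem. ∎

**Theorem 4.2** *Let $K$ be a closed cone, $\dim H<\infty$, and suppose that*

*(i) $T$ is copositive plus on $K$,*

*(ii) $x_0$ is feasible for $GLCP(T,K,q)$,*

*(iii) $K$ is straight at every $d\in K$ with $\langle Tx_0+q,d\rangle=0$.*

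*Then $GLCP(T,K,q)$ is almost solvable.*

**Proof:** Put $y_0=Tx_0+q$. We may assume that $\langle x_0,y_0\rangle>0$, so that $K$ is admissible. Note that $x_0$ is feasible for $GLCP(T,C,q)$ whenever $C$ is admissible.

We prove that $GLCP(T,C,q)$ is almost solvable for every admissible $C$ on which $T$ is relatively copositive plus. The proof is by induction on
$$\delta(C)=\dim\operatorname{Span}C-\dim\operatorname{lin}C .$$
If Lemma 4.1 applies to $C$, we are done. Otherwise there is a $d\in D(C)$ with $d\notin\operatorname{lin}C$ or $Td\notin C^\perp$. By (4.2),
$$\langle y_0,d\rangle=\langle Td,x_0\rangle=0 .$$
Let $\varepsilon>0$.

*Case 1: $d\notin\operatorname{lin}C$.* The cone $C'=C[d]$ is admissible by Lemma 3.2(i). It has the same span as $C$, and $\delta(C')<\delta(C)$.

We claim that $T$ is relatively copositive plus on $C'$. For $k\in C$ we have $\langle T(k+td),k+td\rangle=\langle Tk,k\rangle$, so the quadratic form is nonnegative on $C'$. Let $z\in C'$ satisfy $\langle Tz,z\rangle=0$. Since $C$ is straight at $d$, there are two possibilities. If $z=k+td$ with $k\in C$, then $\langle Tk,k\rangle=0$, and $Sz=Sk+tSd\in C^\perp$. If $z\in\operatorname{lin}C'$, then
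$$0\le\langle T(k+tz),k+tz\rangle=\langle Tk,k\rangle+t\langle Sz,k\rangle\qquad(k\in C,\ t\in\mathbb R),$$
and again $Sz\in C^\perp$. This proves the claim.

By induction, there is an $x$ feasible for $GLCP(T,C',q)$ with $\varphi(x)<\varepsilon$. For small $\theta>0$, the point
$$x_\theta=\theta x_0+(1-\theta)x\tag{4.3}$$
has the same two properties. By Lemma 3.2(i), $x_\theta+sd\in C$ for all large $s>0$. Also
$$T(x_\theta+sd)+q=(Tx_\theta+q)+sTd\in C^* .$$
Thus $x_\theta+sd$ is feasible for $GLCP(T,C,q)$, and $\varphi(x_\theta+sd)<\varepsilon$ by (4.1).

*Case 2: $d\in\operatorname{lin}C$ and $Td\notin C^\perp$.* Put $V=\{Td\}^\perp$ and $C'=C\cap V$. This cone is admissible by Lemma 3.2(ii), and $T$ is relatively copositive plus on it. Since $Td\in C^*\setminus C^\perp$, the cone $C'$ has the same lineality space as $C$ and a smaller span.

By induction, we may again choose $x$, and then $x_\theta$ as in (4.3), feasible for $GLCP(T,C',q)$ with $\varphi<\varepsilon$. Lemma 3.2(iii) gives
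$$Tx_\theta+q=\theta y_0+(1-\theta)(Tx+q)\in C^*+\mathbb R\,Td .$$
Hence $T(x_\theta+sd)+q\in C^*$ for some real $s$. We have $x_\theta+sd\in C$ because $d\in\operatorname{lin}C$. Finally, $\varphi(x_\theta+sd)<\varepsilon$ by (4.1). ∎

**Remarks on Theorem 4.2**

(1) The proof uses only that $T$ is relatively copositive plus on $K$. It requires no strict feasibility and no condition on $D(K)$.

(2) If $K$ is pointed and $e\in\operatorname{int}K^*$, then (i) and (ii) already imply that $GLCP(T,K,q+\varepsilon e)$ is solvable for each $\varepsilon>0$ [4, Remark 10]. Those solutions need not be feasible for the original problem. Example 3 shows that (iii) cannot be omitted.

(3) On a Lorentz cone, there are feasible points with $\varphi\le\varepsilon$ and norm $O(1/\varepsilon)$ as $\varepsilon\to0$. To see this, suppose that the problem is unsolvable. By Theorem A and (4.2), $D(L)$ contains a nonzero boundary point $d$. After a rotation and a scaling, $d=(1,0,0)$ and $L[d]=\{b\ge0\}$. By Case 1 and Theorem A, the problem on this half-space has an exact solution $x$. Then $\varphi(x_\theta)=O(\theta)$, and the last coordinate of $x_\theta$ is at least a positive constant times $\theta$. So $x_\theta+sd\in L$ for some $s=O(1/\theta)$.

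This order cannot be improved. In [4, Example 2], $m=1$, $T(a,u,b)=(a,u,0)$ and $q=(1,1,0)$. Feasible points have $u=-1$, $2ab\ge1$ and $\varphi=a(a+1)$. Thus $\varphi\le\varepsilon$ forces $b\ge1/(2\varepsilon)$.

## 5 A Characterization of Cones with Straight Corners

We can now answer the question posed in the Introduction.

**Theorem 5.1** *For a closed convex cone $K$ in a finite dimensional space $H$, the following are equivalent:*

*(a) $K$ has straight corners.*

*(b) $B(K)$ is almost closed for every linear operator $B$ on $H$.*

*(c) Every feasible $GLCP(T,K,q)$ with $T$ copositive plus on $K$ is almost solvable.*

*(d) Every feasible $GLCP(T,K,q)$ with $T$ self-adjoint and copositive plus on $K$ is almost solvable.*

**Proof:** The operator $B$ induces an isomorphism from $H/\operatorname{Ker}B$ onto its range. Hence (b) says that $K+U$ is almost closed for every subspace $U$. In particular, (b)$\Rightarrow$(a).

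(a)$\Rightarrow$(b): We use induction on the codimension of $\operatorname{lin}K$. If $K\cap U\subset\operatorname{lin}K$, then $K+U$ is closed by (F2). Otherwise choose $d\in(K\cap U)\setminus\operatorname{lin}K$. By Lemma 3.1 and induction, $K[d]+U$ is almost closed. It has the same closure as $K+U$, and
$$K[d]+U=(K+U)\cup(\operatorname{lin}K[d]+U)\subset(K+U)\cup\operatorname{lin}(K+U).$$
So $K+U$ is almost closed.

(a)$\Rightarrow$(c) follows from Theorem 4.2, and (c)$\Rightarrow$(d) is trivial.

(d)$\Rightarrow$(a): Suppose that $K$ is not straight at $d$. Choose $z\in K[d]$ lying neither in $K+\mathbb Rd$ nor in $\operatorname{lin}K[d]$. By (F1), $z\notin\operatorname{ri}K[d]$. So there are $h\in K[d]^*$ and $x_0\in K$ with
$$\langle h,z\rangle=0,\qquad\langle h,x_0\rangle=1 .$$
Since $z\notin\operatorname{lin}K[d]$, there is also a $g\in K[d]^*$ with $\langle g,z\rangle=1$.

Let $W=\operatorname{Span}\{d,z\}$. Neither $z$ nor $-z$ belongs to $K+\mathbb Rd$, so $K\cap W\subset\mathbb Rd$. Let $P$ be the orthogonal projection onto $W^\perp$, and define
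$$T=h\otimes g+g\otimes h+P,\qquad q=Mh-g-Px_0,\qquad M=1+\tfrac14\|Px_0\|^2 .$$
The operator $T$ is self-adjoint, and $Td=0$. For $k\in K$,
$$\langle Tk,k\rangle=2\langle h,k\rangle\langle g,k\rangle+\|Pk\|^2\ge0 .$$
Equality forces $k\in K\cap W$, and hence $Tk=0$. Thus $T$ is copositive plus on $K$. Moreover,
$$Tx+q=(\langle g,x\rangle+M)\,h+(\langle h,x\rangle-1)\,g+P(x-x_0).\tag{5.1}$$
At $x=x_0$ this is a positive multiple of $h$, so the problem is feasible.

Now let $x$ be any feasible point. The vector (5.1) lies in $K^*$ and is orthogonal to $d$, so it lies in $K[d]^*$. Pairing it with $z$ gives $\langle h,x\rangle\ge1$. Pairing it with $x$ then gives
$$\varphi(x)\ge M+\|Px\|^2-\langle Px_0,Px\rangle\ge M-\tfrac14\|Px_0\|^2=1 .$$
So the problem is not almost solvable, and (d) fails. ∎

**Remark on Theorem 5.1**

(4) The last construction shows what goes wrong at a curved corner. We have $\langle Tz,z\rangle=0$ but $Tz=h\ne0$. Thus $T$ is copositive plus on $K+\mathbb Rd$ and loses this property on the closure.

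## 6 Examples

**Example 1.** *Sums.* Let $A=K_1+\dots+K_m+\Pi$, where each $K_i$ is a smooth cone in $H$ and $\Pi$ is polyhedral. We claim that $\operatorname{cl}A$ has straight corners.

First, any sum of this kind either is closed or has a closure containing a half-space. Indeed, if it is not closed, (F2) gives a relation $k_1+\dots+k_m+p=0$ with $k_j\in K_j$, $p\in\Pi$ and some $k_i\ne0$. The sum then contains $K_i+\mathbb Rk_i$, whose closure contains a half-space. In either case the sum is almost closed.

If $\operatorname{cl}A$ contains a half-space, it is polyhedral and the claim is clear. Otherwise $A$ is closed, and each $A+\mathbb Rd$ is a sum of the same kind, with $\Pi+\mathbb Rd$ in place of $\Pi$. This proves the claim.

So Theorem 5.1(c) holds for Lorentz cones and for the cones $\{(t,u):\|u\|_p\le t\}$ with $1<p<\infty$. It also holds for the cone over the convex hull of finitely many points and full dimensional ellipsoids.

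**Example 2.** *Products.* Let $K_1,K_2$ be closed cones, neither of which is a subspace. Then $K_1\times K_2$ has straight corners if and only if both factors are polyhedral.

Sufficiency is clear. If $K_1$, say, is not polyhedral, Theorem B gives an operator $B$ and a point $z\in\operatorname{cl}B(K_1)\setminus B(K_1)$. Take $k\in K_2\setminus\operatorname{lin}K_2$. The point $(z,k)$ shows that $B(K_1)\times K_2$ is not almost closed, so Theorem 5.1(b) fails. In particular, (c) fails for $L\times\mathbb R_+$ and for $L\times L$.

**Example 3.** *Intersections.* Cut the three dimensional Lorentz cone in half:
$$K=\{(a,u,b)\in L:\ u\ge0\}.$$
Let $T(a,u,b)=(a+u,a,0)$ and $q=(0,-1,0)$. The quadratic form $a^2+2au$ is nonnegative on $K$, and it vanishes there only when $a=u=0$. So $T$ is copositive plus on $K$.

At $d=(0,0,1)$ we have $K[d]=\{a,u\ge0\}$. Hence the vector $(a+u,a-1,0)$, for $(a,u,b)\in K$, belongs to $K^*$ exactly when $a\ge1$. On the feasible set,
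$$\varphi=a^2+(2a-1)u\ge1,$$
with equality at $(1,0,0)$. Thus $\varphi$ attains its minimum at a point that is not a solution.

**Example 4.** *Semidefinite cones.* Let $K$ be the cone of positive semidefinite matrices of order at least three, and let $E_{ij}$ be the matrix units. Put $d=E_{11}$ and $z=E_{22}+E_{13}+E_{31}$.

Since $z+\varepsilon E_{33}+\varepsilon^{-1}d\in K$ for $\varepsilon>0$, we have $z\in K[d]$. Since $z_{33}=0$ and $z_{13}\ne0$, we have $z\notin K+\mathbb Rd$. Since $z_{22}>0$, we have $-z\notin K[d]$. Thus $K$ is not straight at $d$, and Theorem 5.1(d) fails.

**Example 5.** *Finite dimension is needed.* Let $H=\mathbb R\times\ell_2\times\mathbb R$, and define $L$ as before, with $u\in\ell_2$. This circular cone is thin in the sense of [4]. Each $L+\mathbb Rd$ is $L$, or $H$, or the union of an open half-space and a line in its boundary. So $L$ has straight corners.

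Let $\Lambda=\operatorname{diag}(1,\frac12,\frac13,\dots)$ and $v=(1,\frac12,\frac13,\dots)$, so that $v\notin\operatorname{Ran}\Lambda$. Put
$$B(a,u,b)=\Lambda u-bv,\qquad T=B^*B,\qquad x_0=(0,0,1),\qquad q=x_0-Tx_0 .$$
The operator $T$ is compact, self-adjoint and monotone. For $x=(a,u,b)$,
$$Tx+q=(0,\ \Lambda w,\ 1-\langle v,w\rangle),\qquad w=\Lambda u-(b-1)v .$$
This vector lies in $L^*=L$ exactly when $w=0$, that is, when $b=1$ and $u=0$. So the problem is feasible, and $\varphi=1$ at every feasible point.

## 7 Monotone Operators on a General Cone

We now ask which monotone operators need no assumption on the cone. For monotone $T$, the relation $\langle Tx,x\rangle=0$ is equivalent to $Sx=0$. It follows that
$$\operatorname{Ker}T=\operatorname{Ker}T^*\subset\operatorname{Ker}S .$$
The operator is *paramonotone* if $\operatorname{Ker}S=\operatorname{Ker}T$; see Iusem [5].

**Theorem 7.1** *For a monotone linear operator $T$ on a finite dimensional space $H$, the following are equivalent:*

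*(a) For every closed convex cone $K$ and every $q$, if $GLCP(T,K,q)$ is feasible then it is almost solvable.*

*(b) $T$ is paramonotone, or $\dim H\le3$.*

**Proof:** (b)$\Rightarrow$(a), *$T$ paramonotone:* Put $N=\operatorname{Ker}T\cap\{q\}^\perp$ and $C=\operatorname{cl}(K+N)$. Every vector $Tx+q$ is orthogonal to $N$, so $GLCP(T,C,q)$ is feasible. Since $D(C)=N$, Lemma 4.1 gives a solution $\bar x$ of this problem.

We next find a $w\in\operatorname{ri}C$ with $Tw\in C^*$. Let $P$ be the orthogonal projection onto $E=(\operatorname{Ker}T)^\perp$. Then $T=PT=TP$, and $T$ is positive definite on $E$. A GLCP with a positive definite operator is always solvable [7]. Choose $w_0\in\operatorname{ri}C$, and let $v$ solve $GLCP(T,\operatorname{cl}P(C),Tw_0)$ in $E$. By (F1), $v+Pw_0=Pw$ for some $w\in\operatorname{ri}C$. The vector $Tw=Tv+Tw_0$ lies in $E$ and is nonnegative on $P(C)$, so it lies in $C^*$.

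For $\theta>0$, the point $\bar x+\theta w$ is feasible for $GLCP(T,C,q)$ and belongs to $\operatorname{ri}C\subset K+N$. Subtracting an element of $N$ moves it into $K$ and changes neither $Tx+q$ nor $\varphi(x)$. Since $\varphi(\bar x+\theta w)\to0$ as $\theta\to0$, the original problem is almost solvable.

(b)$\Rightarrow$(a), *$\dim H\le3$:* Let $x_0$ be feasible and put $y_0=Tx_0+q$. Closed cones of dimension at most two are polyhedral. By Theorem A, we may therefore assume that $\dim H=3$, that $\langle x_0,y_0\rangle>0$, and that $D(K)$ contains some $d\ne0$. By (4.2), $\langle y_0,d\rangle=\langle Td,x_0\rangle=0$.

Suppose that $Td\ne0$. Then $y_0$ and $Td$ form a basis of $\{d\}^\perp$. By (4.1),
$$T(\alpha x_0)+q=\beta(\alpha)y_0+\gamma(\alpha)Td,$$
where $\beta$ and $\gamma$ are affine and $\beta(1)=1$. Choose $\alpha\in[0,1]$ with $\beta(\alpha)\ge0$ and $\alpha\beta(\alpha)=0$. For $t\ge|\gamma(\alpha)|$, the point $\alpha x_0+td$ is a solution.

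Suppose that $Td=0$. The cone $K[d]$ is the sum of a line and a closed cone in a plane, so it is polyhedral. The point $x_0$ is feasible for $GLCP(T,K[d],q)$, and Theorem A gives a solution $\bar x$. We claim that
$$x_\theta=\theta x_0+(1-\theta)\bar x\in K+\mathbb Rd\qquad(0<\theta<1).$$
This is clear if $x_\theta\in\operatorname{ri}K[d]$. If not, some nonzero $h\in K[d]^*$ vanishes at $x_\theta$, and hence at $x_0$ and $\bar x$. Then $\{h\}^\perp=\operatorname{Span}\{x_0,d\}$, so $\bar x=\alpha x_0+td$. Pairing with $y_0$ gives $\alpha\ge0$, and the claim follows. Translating $x_\theta$ along $d$ into $K$, and letting $\theta\to0$, proves almost solvability.

(a)$\Rightarrow$(b): Suppose that $\dim H\ge4$, and that $Sd=0$ while $Td\ne0$. Then
$$\langle Tx,d\rangle=-\langle Td,x\rangle\qquad(x\in H).\tag{7.1}$$
The subspace $V=\{Td\}^\perp$ contains $d$ and has dimension at least three. Fix $e_3$ with $\langle Td,e_3\rangle=1$. We shall choose independent vectors $e_1,e_2,e_4\in V$ and take
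$$K=\Big\{\sum_{i=1}^4x_ie_i:\ x_1,x_3,x_4\ge0,\ 2x_1x_3\ge x_2^2\Big\}.$$
This is a copy of $L\times\mathbb R_+$, a cone familiar from examples of duality gaps.

Write $y_i=\langle Tx+q,e_i\rangle$ and $q_i=\langle q,e_i\rangle$. The $q_i$ may be prescribed freely. A point $x\in K$ is feasible exactly when $y_1,y_3,y_4\ge0$ and $2y_1y_3\ge y_2^2$. In that case $\varphi(x)=\sum x_iy_i\ge x_4y_4$.

Suppose first that $\langle Tu,v\rangle\ne0$ for some $u,v\in V$. After a small perturbation and a scaling, $d,u,v$ are independent and $\langle Tu,v\rangle=1$. Take
$$(e_1,e_2,e_4)=(d,v,u),\qquad(q_1,\dots,q_4)=(0,-1,0,1).$$
By (7.1), $y_1=-x_3$. Feasibility therefore forces $x_3=y_1=0$, and then $x_2=y_2=0$. For such $x$ we have $y_2=x_4-1$ and $y_4=x_4\langle Tu,u\rangle+1$. Hence $x_4=1$ and $\varphi(x)\ge1$. The point $td+u$ is feasible for large $t$, so (a) fails.

Suppose now that $\langle Tu,v\rangle=0$ for all $u,v\in V$. Then $T(V)=\mathbb R\,Td$, so $V\cap\operatorname{Ker}T$ contains two independent vectors $u,v$. Take
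$$(e_1,e_2,e_4)=(v,d,u+d),\qquad(q_1,\dots,q_4)=(0,0,-1,1).$$
Since $T^*u=T^*v=0$, we have $y_1=0$, $y_2=-x_3$ and $y_4=1-x_3$. Feasibility forces $x_3=0$, and then $x_2=0$. For such $x$ we have $y_3=x_4-1$ and $y_4=1$, so $\varphi(x)\ge1$. The point $e_4$ is feasible, so (a) fails again. ∎

## 8 Concluding Remarks and Open Problems

(5) Orthogonal projections are paramonotone. Theorem 7.1 therefore confirms that all the unsolvable problems constructed in the proof of [4, Theorem 7.1] are almost solvable. Example 5 shows that neither our Theorem 4.2 nor our Theorem 7.1 extends as stated to infinite dimensions.

**Problem 1:** Which infinite dimensional cones have property (c) of Theorem 5.1?

(6) If $K$ has straight corners, so does $K\times\mathbb R^m$. On this cone take $T(x,\lambda)=(-B^*\lambda,Bx)$ and $q=(c,-b)$. Theorem 4.2 then shows that the programs
$$\inf\{\langle c,x\rangle:\ Bx=b,\ x\in K\}\quad\text{and}\quad\sup\{\langle b,\lambda\rangle:\ c-B^*\lambda\in K^*\}$$
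have equal values whenever both are feasible. This is the property considered in [14] and [16]. It is unchanged when $K$ is replaced by $K^*$, since the two programs exchange roles.

Property (c) has no such symmetry. It fails for the cone of Example 3, but it holds for the polar of that cone, which is covered by Example 1. Hence (c) is strictly stronger than the absence of finite duality gaps. By Theorem 7.1, the cone of Example 3 also shows that restricting (c) to monotone operators gives a strictly larger class of cones.

**Problem 2:** On which cones is every feasible monotone problem almost solvable?

(7) Remark 3 gives the sharp growth rate of approximate solutions on a Lorentz cone, where one reduction suffices. In general, the proof of Theorem 4.2 may use several reductions.

**Problem 3:** For a semialgebraic cone with straight corners, how large must a feasible point with $\varphi\le\varepsilon$ be, in the worst case, as $\varepsilon\to0$?

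## References

[1] J.M. Borwein, "Generalized linear complementarity problems treated without fixed-point theory", *Journal of Optimization Theory and Applications* 43 (1984) 343–356.

[2] J.M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program", *Journal of Mathematical Analysis and Applications* 83 (1981) 495–530.

[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems* (Springer, New York, 2003).

[4] M.S. Gowda and T.I. Seidman, "Generalized linear complementarity problems", *Mathematical Programming* 46 (1990) 329–340.

[5] A.N. Iusem, "On some properties of paramonotone operators", *Journal of Convex Analysis* 5 (1998) 269–278.

[6] C.E. Lemke, "Bimatrix equilibrium points and mathematical programming", *Management Science* 11 (1965) 681–689.

[7] J.-L. Lions and G. Stampacchia, "Variational inequalities", *Communications on Pure and Applied Mathematics* 20 (1967) 493–519.

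[8] Z.-Q. Luo, J.F. Sturm and S. Zhang, "Duality results for conic convex programming", Technical Report, Econometric Institute, Erasmus University (Rotterdam, 1997).

[9] H. Mirkil, "New characterizations of polyhedral cones", *Canadian Journal of Mathematics* 9 (1957) 1–4.

[10] G. Pataki, "On the closedness of the linear image of a closed convex cone", *Mathematics of Operations Research* 32 (2007) 395–412.

[11] G. Pataki, "On positive duality gaps in semidefinite programming", arXiv:1812.11796.

[12] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, 1970).

[13] V. Roshchina and L. Tunçel, "Facially dual complete (nice) cones and lexicographic tangents", *SIAM Journal on Optimization* 29 (2019) 2363–2387.

[14] A. Shapiro and A. Nemirovski, "Duality of linear conic problems", Preprint, School of Industrial and Systems Engineering, Georgia Institute of Technology (Atlanta, 2003).

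[15] L. Tunçel and H. Wolkowicz, "Strong duality and minimal representations for cone optimization", *Computational Optimization and Applications* 53 (2012) 619–648.

[16] C. Zălinescu, "On duality gap in linear conic problems", *Optimization Letters* 6 (2012) 393–402.
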